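# Boosting based on Markov resampling: Optimal learning rates without capacity assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Zou, Xu, Xu and Tang (2020) bounded the excess risk of Boosting with a convex loss and uniformly ergodic Markov chain (u.e.M.c.) examples, for hypothesis spaces of finite VC-index. We choose new acceptance probabilities for the resampling step and prove a sharper bound, valid for every Mercer kernel and every subsample size. Let $s$ be the approximation exponent, $q$ the Tsybakov noise exponent and $n$ the number of candidate examples. For the logistic and exponential losses, the excess misclassification rate is $O(n^{-s(1+q)/(2s+2+q)})$, and $O((\ln n/n)^s)$ when $q=\infty$. For general smooth convex losses with a bounded target function, the first rate holds for $q\le4$. These rates are minimax optimal. For every $q>0$, and in both cases, the procedure is polynomially faster than any rate obtainable from the surrogate risk through the comparison inequality.

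*Keywords:* Boosting; Learning rate; Uniformly ergodic Markov chain; Resampling; Tsybakov noise

## 1. Introduction

Boosting builds an accurate classifier from simple ones, each trained on examples that are reweighted or filtered according to the earlier ones (Freund, 1995; Freund & Schapire, 1997). Its statistical theory usually bounds the excess risk of a convex loss and then applies the comparison inequality of Bartlett, Jordan, and McAuliffe (2006). Blanchard, Lugosi, and Vayatis (2003) obtained rates for regularized Boosting along these lines, and Bartlett and Traskin (2007) proved that AdaBoost is consistent. Lin, Rosasco, and Zhou (2016) and Wei, Yang, and Wainwright (2017) analyzed early stopping in kernel spaces under capacity conditions.

For dependent examples, Lozano, Kulkarni, and Schapire (2005) proved consistency of regularized Boosting. Agarwal and Duchi (2013) and Hang, Feng, Steinwart, and Suykens (2016) gave rates for online and regularized learning. Shihab, Akter, and Sharma (2026) studied the effect of the mixing time on majority votes.

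Jiang et al. (2020) combined $T$ base classifiers, each trained on $N$ examples obtained by Markov resampling. Their Theorem 1 bounds the excess convex risk when the hypothesis space has finite VC-index and the approximation error is $O(\lambda^s)$. From it they derive consistency and a rate $\ln T/T$. However, the bound contains terms in $1/N$ that do not decrease with $T$, and the rate is false as stated (Proposition 1).

Without capacity conditions, the best bound for the excess convex risk from $n$ examples is $O(n^{-s/(1+s)})$ (see Zhang, 2004; Steinwart & Christmann, 2008). For smooth losses and noise exponent $q$, this gives the misclassification rate

$$n^{-\frac{s(1+q)}{2s+2+q+sq}}. \tag{1}$$

This is the best uniform rate we know of for a polynomial-time method with the losses considered here, even for independent examples. In this article we remove the term $sq$. The contributions are as follows.

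- We prove a bound for Boosting based on Markov resampling in which the usual sample error $1/(\lambda n)$ is replaced by a term that decays exponentially away from the decision boundary. It needs no capacity condition and holds for every $N$.
- We improve (1) for every $q>0$. Matching lower bounds show that the new rates are optimal for the logistic and exponential losses for all $q$, and for general smooth convex losses when $q\le4$.

Section 2 fixes the notation, and Section 3 states the results. Section 4 gives the algorithm. Section 5 explains the method and the origin of its ideas, and Section 6 concludes. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notations and definitions

Let $\mathcal X$ be a compact metric space, and let $(X,Y)$ have law $\rho$ on $\mathcal X\times\{-1,1\}$. Put
$$\eta(x)=\mathrm P\{Y=1\mid X=x\},\qquad \Delta=|2\eta-1|,\qquad f_c=\operatorname{sign}(2\eta-1).$$
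The misclassification rate is $L(\cdot)$, and $L^*=L(f_c)$. Let $K$ be a Mercer kernel, scaled so that $K(x,x)\le1$, with reproducing kernel Hilbert space $\mathcal H_K$. Write $K_x=K(x,\cdot)$.

The loss $\phi:\mathbb R\to[0,\infty)$ is convex and differentiable, with $\phi'<0$. Let $R_\phi(g)=\mathbb E\phi(Yg(X))$, and let $R_\phi^*$ be its infimum over measurable functions. The approximation error is
$$D(\lambda)=\inf_{u\in\mathcal H_K}\{R_\phi(u)-R_\phi^*+\lambda\|u\|_K^2\}.$$

Define
$$\omega(v)=-\phi'(v)-\phi'(-v),\qquad \sigma(v)=-\phi'(-v)/\omega(v).$$
By convexity, $\omega\ge|\phi'(0)|$ and $\sigma$ is nondecreasing. Also $\sigma(-v)=1-\sigma(v)$. The conditional risk $C_x(v)=\eta(x)\phi(v)+(1-\eta(x))\phi(-v)$ satisfies

$$C_x'(v)=\omega(v)\,(\sigma(v)-\eta(x)). \tag{2}$$

Put $A_u(x)=C_x(u(x))-\inf_vC_x(v)$, so that $\mathbb EA_u(X)=R_\phi(u)-R_\phi^*$. We treat two cases.

**(L)** $\sigma(v)=1/(1+e^{-v})$, and $\rho$ is arbitrary. This includes the logistic loss $\ln(1+e^{-v})$ and the exponential loss $e^{-v/2}$.

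**(G)** $\phi\in C^5$ and $\phi''>0$, and $\eta=\sigma(f^*)$ for a function with $|f^*|\le B$, where $B\ge1$ is known. In this case $\sigma\in C^4$ and $\sigma'>0$.

For learning rates we use the approximation condition of Jiang et al. (2020) and Tsybakov's noise condition:

$$D(\lambda)\le C_s\lambda^s\quad(\lambda>0), \tag{3}$$
$$\mathrm P\{0<\Delta(X)\le t\}\le C_qt^q\quad(t>0). \tag{4}$$

Here $0<s\le1$ and $0\le q\le\infty$. Condition (4) always holds with $q=0$. For $q=\infty$ it means that $\mathrm P\{0<\Delta(X)<\Delta_0\}=0$ for some $\Delta_0>0$.

We estimate the weighted error
$$\mathcal E(f)=\mathbb E\big[\Delta(X)^2\,\mathbf 1\{\operatorname{sign}f(X)\ne f_c(X)\}\big]\in[0,1].$$
Since $L(\operatorname{sign}f)-L^*=\mathbb E[\Delta\mathbf 1\{\operatorname{sign}f\ne f_c\}]$, for every $t>0$ we have

$$L(\operatorname{sign}f)-L^*\le\min\big\{\mathcal E(f)^{1/2},\ \ t\,\mathrm P\{0<\Delta<t\}+\mathcal E(f)/t\big\}. \tag{5}$$

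### 2.2. u.e.M.c.

**Definition 1.** A Markov chain $\{\tilde Z_j\}_{j\ge0}$ with stationary law $\rho$ is uniformly ergodic if there are $\gamma_0<\infty$ and $\vartheta\in(0,1)$ such that $d_{TV}(\mathrm P^m(\cdot|z),\rho)\le\gamma_0\vartheta^m$ for all $z$ and $m\ge1$.

The initial state is arbitrary. Let $b$ be the least positive integer with $\gamma_0\vartheta^b\le n^{-2}$, so that $b=O(\ln n)$. The $n$ candidate examples $Z_i=(X_i,Y_i)$ are obtained in one of two ways.

**(M1)** For an arbitrary u.e.M.c., take $Z_i=\tilde Z_{ib}$.

**(M2)** Suppose that the transition kernel has the form $\mathrm P_{\mathcal X}(dx'|x)\rho(dy'|x')$, so that the labels are independent given the inputs. Take the consecutive states $Z_i=\tilde Z_{b+i-1}$.

## 3. Consistency and learning rate

Theorem 3 of Jiang et al. (2020) allows arbitrary nonnegative weights $\alpha_t$. The following example shows that their procedure has to be changed.

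**Proposition 1.** *For every $N$ there is a distribution on $\mathbb R^2\times\{-1,1\}$, with $D(\lambda)\le5\lambda$ for the hinge loss and the linear kernel, that has the following property. If $g_1,\dots,g_T$ are SVMs trained on independent samples of size $N$ with any common $\lambda>0$, then for every $T$,*
$$\mathbb E\,L\Big(\operatorname{sign}\sum_{t=1}^Tg_t\Big)-L^*\ge\frac1{20N}.$$

Let $n=NT$, $\lambda>0$ and $\beta=1/(2\lambda n)$. Our procedure is as follows.

1. Set $F_0=0$, and draw $J$ uniformly from $\{0,\dots,n-1\}$, independently of everything else.
2. For $i=1,\dots,n$, accept $Z_i$ with the probability $p_i$ given below. Set $F_i=F_{i-1}+\beta Y_iK_{X_i}$ if $Z_i$ is accepted, and $F_i=F_{i-1}$ otherwise.
3. Let $D_t$ consist of the accepted $Z_i$ with $(t-1)N<i\le\min\{tN,J\}$. Train the SVM
$$g_t=\arg\min_{g\in\mathcal H_K}\Big\{\frac1{|D_t|}\sum_{(x,y)\in D_t}(1-yg(x))_++\|g\|_K^2\Big\}, \tag{6}$$
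with $g_t=0$ if $D_t$ is empty. Set $\alpha_t=2\beta|D_t|$.
4. Output $\operatorname{sign}(f_T)$, where $f_T=\sum_{t=1}^T\alpha_tg_t$.

In case (L), let $(W_i)$ be, given the inputs, a centered Gaussian vector with covariance $\beta K(X_i,X_j)$. It is generated one coordinate at a time from independent randomness. We take

$$p_i=\min\Big\{1,\ \exp\Big(-Y_i\big(F_{i-1}(X_i)+W_i\big)-\tfrac\beta2K(X_i,X_i)\Big)\Big\}. \tag{7}$$

In case (G), let $\bar v$ be the point of $I=[-B-1,B+1]$ nearest to $v$. We take

$$p_i=a\big(Y_iF_{i-1}(X_i)\big),\qquad a(v)=a_0\,\frac{\sigma(-\bar v)}{\sqrt{\sigma'(\bar v)}}, \tag{8}$$

where $a_0$ is chosen so that $\max a=1$.

The solution of (6) is $g_t=(2|D_t|)^{-1}\sum_{D_t}yK_x$. Indeed, this function minimizes the objective with $(1-v)_+$ replaced by its minorant $1-v$, and the two objectives agree there because $|g_t|\le1/2$. Hence $f_T=F_J$.

In the next two propositions the inputs $x_1,\dots,x_n$ are fixed and arbitrary. The labels are independent with $\mathrm P\{Y_i=1\}=\eta(x_i)$, and $\Delta_i=\Delta(x_i)$.

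**Proposition 2.** *In case (L), if $\beta\le1/64$, then for every $u\in\mathcal H_K$,*
$$\sum_{i=1}^n\Delta_i^2\,\mathrm P\Big\{f_c(x_i)F_{i-1}(x_i)\le\frac{\Delta_i}4\Big\}\le\frac{300\|u\|_K^2}{\beta}+\frac{608}{|\phi'(0)|}\sum_{i=1}^nA_u(x_i)+302\sum_{i=1}^n\Delta_i^2e^{-\Delta_i^2/(32\beta)}.$$

**Proposition 3.** *In case (G), there are $c,C>0$, depending only on $\phi$ and $B$, such that if $n\ge2$ and $\beta\le c/\ln n$, then for every $u\in\mathcal H_K$,*
$$\sum_{i=1}^n\Delta_i^2\,\mathrm P\{f_c(x_i)F_{i-1}(x_i)\le c\Delta_i\}\le C\Big(\frac{\|u\|_K^2}{\beta}+\sum_{i=1}^nA_u(x_i)+\sum_{i=1}^n\Delta_i^2e^{-c\Delta_i^2/\beta}+n\beta^3\Big).$$

Propositions 1–3 are proved in Appendix B. We now state the main results.

**Theorem 1.** *Put $\chi=0$ in case (L) and $\chi=1$ in case (G). There are $c,C>0$, depending only on $\phi$ and, in case (G), on $B$, such that for all $N,T$ with $n=NT\ge2$ and all $\lambda\ge C\ln n/n$,*
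$$\mathbb E\,\mathcal E(f_T)\le C\Big\{D(\lambda)+\mathbb E\big[\Delta^2e^{-c\lambda n\Delta^2}\big]+\frac{\chi}{(\lambda n)^3}\Big\}+\mathcal M.$$
*Here $\mathcal M=0$ for i.i.d. candidates, $\mathcal M=1/n$ under (M1), and*
$$\mathcal M=\frac bn+\mathbb E\Big[\Delta^2\,\mathbf 1\Big\{\Delta<\frac{Cb}{\lambda n}\Big\}\Big]\quad\text{under (M2).}$$

**Theorem 2.** *In either case, fix $N$ and suppose that $D(\lambda)\to0$ as $\lambda\to0$. If $\lambda\to0$ and $\lambda n/\ln n\to\infty$, then under (M1) or (M2), $\mathbb EL(\operatorname{sign}f_T)\to L^*$ as $T\to\infty$.*

**Theorem 3.** *Assume (3), (4), and (M1) or (M2). Put $\bar q=q$ in case (L) and $\bar q=\min\{q,4\}$ in case (G). The following bounds hold for all large $n=NT$.*

*(i) If $\bar q<\infty$ and $\lambda=n^{-(2+\bar q)/(2s+2+\bar q)}$, then*
$$\mathbb EL(\operatorname{sign}f_T)-L^*\le\Theta\,n^{-\frac{s(2+\bar q)}{2s+2+\bar q}\cdot\frac{1+q}{2+q}},$$
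*where $(1+q)/(2+q)=1$ for $q=\infty$. When $\bar q=q$, the rate is $n^{-s(1+q)/(2s+2+q)}$.*

*(ii) In case (L) with $q=\infty$, if $\lambda=C_1\ln n/n$ for a sufficiently large constant $C_1$, then*
$$\mathbb EL(\operatorname{sign}f_T)-L^*\le\Theta\,(\ln n/n)^s.$$

*The constants and the threshold on $n$ depend only on $\phi,B,\gamma_0,\vartheta$ and the parameters in (3) and (4). In (i), $\Theta$ does not depend on $\gamma_0$ or $\vartheta$.*

**Theorem 4.** *Let $\phi$ be a loss of case (L) or (G), and fix $s$ and $q$. There are constants in (3) and (4), and $c>0$, for which the following holds for all large $n$. There is a kernel on a finite set such that, for every algorithm $\hat f$ using $n$ i.i.d. examples, some $\rho$ with $\eta=\sigma(f^*)$, $|f^*|\le1$, satisfies (3), (4) and*
$$\mathbb EL(\operatorname{sign}\hat f)-L^*\ge\begin{cases}c\,n^{-s(1+q)/(2s+2+q)},&q<\infty,\\ c\,(\ln n/n)^s,&q=\infty.\end{cases}$$
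*The same statement holds with the conclusion replaced by $\mathbb ER_\phi(\hat f)-R_\phi^*\ge c\,n^{-s/(1+s)}$.*

Theorems 1–4 are proved in Appendix C.

**Remark 1.** Besides its terms in $1/N$, Theorem 1 of Jiang et al. (2020) contains a term $n^{-1/(2+r)}$ with $r>2$, whose constant grows exponentially with the VC-index. Our bound depends on $N$ and $T$ only through $NT$, and its constants do not depend on the kernel. A rate $\ln T/T$ at fixed $N$ does hold for our procedure in case (L) with $s=1$ and $q=\infty$. By Theorem 4, its logarithm cannot be removed uniformly over kernels.

**Remark 2.** We bound $\mathcal E$ because the excess convex risk cannot give these rates. By the last part of Theorem 4, no algorithm has a uniform bound on that risk better than $n^{-s/(1+s)}$, so the comparison inequality stops at (1). For $s=1$ the rates compare as follows.

| $q$ | Rate (1) | Case (G) | Case (L) | Lower bound |
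|---|---|---|---|---|
| $1$ | $n^{-1/3}$ | $n^{-2/5}$ | $n^{-2/5}$ | $n^{-2/5}$ |
| $4$ | $n^{-5/12}$ | $n^{-5/8}$ | $n^{-5/8}$ | $n^{-5/8}$ |
| $\infty$ | $n^{-1/2}$ | $n^{-3/4}$ | $\ln n/n$ | $\ln n/n$ |

**Remark 3.** Audibert and Tsybakov (2007) showed that pointwise deviation bounds can outperform comparison inequalities. For $s=1$, our optimal exponent is the one they obtain for classes of sup-norm entropy exponent $2$, by minimizing the classification error over a net. Our procedure reaches it in one pass and in polynomial time, and it covers targets outside $\mathcal H_K$.

For $q=\infty$ and $f^*\in\mathcal H_K$, Nitanda and Suzuki (2019) proved exponential convergence of stochastic gradient descent. Their exponent depends on the individual distribution, so there is no conflict with Theorem 4. Bounds under capacity conditions can likewise be faster on the smaller classes that they cover.

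## 4. Algorithm

The procedure can be run as follows.

```
Algorithm 1
Input: candidates Z_1,...,Z_n with n = NT; parameter λ
β ← 1/(2λn);  F ← 0;  draw J uniformly from {0,...,n−1}
for t = 1,...,T do
    D_t ← ∅
    for i = (t−1)N+1,...,min{tN, J} do
        compute p_i by (7) or (8)
        with probability p_i: add Z_i to D_t and set F ← F + β Y_i K(X_i,·)
    end
    train g_t on D_t by (6);  α_t ← 2β|D_t|
end
Output: sign(α_1 g_1 + ... + α_T g_T)
```

**Remark 4.** (i) The SVM-BM algorithm of Jiang et al. (2020) favors examples with small loss under the last base classifier. Algorithm 1 uses the margin of the whole current ensemble, including the present round. Its base SVMs are strongly regularized, so it is a stochastic approximation scheme in which $N$ only groups the updates.

(ii) For the linear kernel on $\mathbb R^d$, one can take $W_i=\langle w,X_i\rangle$ with $w\sim\mathcal N(0,\beta I_d)$, and the total cost is $O(nd)$. A general kernel needs $O(n^2)$ kernel evaluations and, in case (L), one incremental Cholesky factorization.

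(iii) Under (M2) the algorithm reads $n+O(\ln n)$ states of the chain, so the optimal rates are also optimal in the length of the chain. Under (M1) it reads $O(n\ln n)$ states, which costs a logarithmic factor.

## 5. Discussions and explanations

The standard analysis charges the variance of $F_i(x)$, which is of order $\beta$, to the risk. Centered fluctuations of this size rarely change the sign where $\Delta(x)\gg\sqrt\beta$. The difficulty is that a nonlinear update turns fluctuations at some inputs into bias at others. Rules (7) and (8) are designed to prevent this.

### 5.1. The rule for case (L)

Suppose that the log-odds equal some $u\in\mathcal H_K$. Under (7), the perturbed ensemble is then a reversible Markov chain whose invariant law is Gaussian and centered exactly at $u$. The relative entropy of the actual process with respect to this stationary one is $n$ times the regularized excess logistic risk of $u$. This is how $D(\lambda)$ enters the bound.

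Accepting examples according to their margin is Boosting by filtering (Freund, 1995; Bradley & Schapire, 2007), and $\min\{1,e^{-v}\}$ is the weight of MadaBoost (Domingo & Watanabe, 2000). The use of a Metropolis step to give an online update a known invariant law appears in rating systems (Brinkhuis & Maris, 2009; Bolsinova et al., 2022). Shifting a Gaussian measure is a standard PAC-Bayesian device (see Catoni, 2007), and Lemma 3 is an estimate of Donsker–Varadhan type.

### 5.2. The rule for case (G)

Under (8), the mean update at $x$ is proportional to $(\eta(x)-\sigma(v))/\sqrt{\sigma'(v)}$. The second derivative of this function vanishes at its root, whatever $\eta(x)$ is. This is the classical normalization behind Halley's root-finding method.

We compare the ensemble with its linearization, as in Polyak and Juditsky (1992) and Bach and Moulines (2013). The remainder is cubic, and its square gives the term $(\lambda n)^{-3}$. In both cases, the delay argument used for (M2) follows Agarwal and Duchi (2013).

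## 6. Conclusions

With suitable acceptance probabilities, Boosting based on Markov resampling is consistent for every fixed subsample size. It attains the minimax rates without capacity conditions in case (L), and in case (G) for $q\le4$.

Three questions remain open. In case (G) with $q>4$, our rate improves (1) but does not meet the lower bound. We obtain no improvement when (3) is assumed for the hinge loss. Finally, we do not know whether the logarithmic cost under (M1) is necessary.

## Appendix A

**Lemma 1** (Donsker & Varadhan, 1975). *For probability measures $P,Q$ and bounded measurable $\Xi$, we have $\mathbb E_P\Xi\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^\Xi$.*

**Lemma 2** (Hoeffding, 1963). *Let $\varepsilon_j$ be martingale differences, each lying in a predictable interval of length $2$, and let $b_j$ be constants. Then $\mathrm P\{|\sum b_j\varepsilon_j|\ge t\}\le2\exp(-t^2/(2\sum b_j^2))$ for $t>0$.*

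**Lemma 3.** *Let $M$ be a Markov kernel that is reversible with respect to a probability measure $G$, and let $V$ be bounded. Suppose that $e^VMr\le e^\nu r$ for a positive function $r$ and a constant $\nu$. Then $e^{V/2}Me^{V/2}$ has norm at most $e^\nu$ on $L^2(G)$.*

**Proof.** Let $(S,S')$ be one step of the stationary chain, and put $h=e^{V/2}g$. The pair is exchangeable, so
$$|\mathbb Eh(S)h(S')|\le\tfrac12\mathbb E\Big[h(S)^2\frac{r(S')}{r(S)}+h(S')^2\frac{r(S)}{r(S')}\Big]=\int g^2e^V\frac{Mr}r\,dG\le e^\nu\|g\|^2.$$
The operator is self-adjoint, so this bounds its norm. ∎

**Lemma 4** (Pinsker's and Fano's inequalities; see Tsybakov, 2009). *We have $d_{TV}(P,Q)^2\le\mathrm{KL}(P\|Q)/2$. Moreover, let $j$ be uniform on $\{1,\dots,m\}$, and let an observation have law $P_j$. If $\mathrm{KL}(P_j\|P_0)\le\alpha$ for all $j$ and some $P_0$, then every estimator of $j$ errs with probability at least $1-(\alpha+\ln2)/\ln m$.*

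## Appendix B

**Proof of Proposition 1.** Give mass $1/(10N)$ to $z_2=((1,-1),-1)$ and the remaining mass to $z_1=((1,0),1)$. The vector $(1,2)$ has margin $1$ on both examples. Hence $L^*=0$, $D(\lambda)\le5\lambda$ and $\|g_t\|\le\sqrt5$. The optimality condition of the SVM also gives $\|g_t\|\le\sqrt2/(2\lambda)$. Thus $\|g_t\|\le\sqrt5\,m$, where $m=\min\{1,1/(2\lambda)\}$.

If the $t$th sample omits $z_2$, then $g_t=(m,0)$, whose margin on $z_2$ is $-m$. Otherwise this margin is at most $\sqrt{10}\,m$. The expected fraction of samples containing $z_2$ is at most $1/10$, so with probability at least $1/2$ the fraction is at most $1/5$. Since $\sqrt{10}<4$, the sum then misclassifies $z_2$. ∎

**Proof of Proposition 2.**

*Step 1: change of measure.* Let $E$ be the Euclidean space spanned by $u,K_{x_1},\dots,K_{x_n}$. We may realize $W_i=S_0(x_i)$ with $S_0\sim\mathcal N(0,\beta I_E)$. Put $S_i=S_0+F_i$. The path $(S_i)$ is a function of $S_0$, the labels, and independent uniform variables that decide acceptance. Let $P$ be the joint law of these variables.

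Let $Q$ be the product law under which instead $S_0\sim G:=\mathcal N(u,\beta I_E)$ and $Y_i=1$ with probability $\sigma(u(x_i))$. Then

$$\mathrm{KL}(P\|Q)=\frac{\|u\|_K^2}{2\beta}+\sum_ik_i, \tag{9}$$

where $k_i$ is the relative entropy of Bernoulli$(\eta(x_i))$ with respect to Bernoulli$(\sigma(u(x_i)))$.

The number $k_i$ is the integral of $|\sigma-\eta(x_i)|$ between $u(x_i)$ and the possibly infinite log-odds of $\eta(x_i)$. By (2), $A_u(x_i)$ is the same integral with weight $\omega$. Hence $k_i\le A_u(x_i)/|\phi'(0)|$.

*Step 2: reversibility.* Fix $i$, and write $x=x_i$, $\theta=u(x)$, $\delta=\beta K(x,x)$ and $a(v)=\min\{1,e^{-v}\}$. Under $Q$, the $i$th transition $M_i$ moves $f$ to $f\pm\beta K_x$ with probabilities
$$\pi_\pm(v)=\sigma(\pm\theta)\,a(\pm v+\delta/2),\qquad v=f(x),$$
and otherwise leaves $f$ unchanged. Since $a(w)=e^{-w}a(-w)$,
$$\frac{\pi_+(v)}{\pi_-(v+\delta)}=e^{\theta-v-\delta/2}=\exp\Big(-\frac{\|f+\beta K_x-u\|_K^2-\|f-u\|_K^2}{2\beta}\Big).$$
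This is detailed balance for the density of $G$. Translations preserve Lebesgue measure, so $M_i$ is reversible with respect to $G$.

*Step 3: an operator bound.* Call $i$ *regular* if $f_c(x_i)u(x_i)\ge\Delta_i\ge\sqrt\beta$. For regular $i$ put
$$V_i(f)=\frac{\Delta_i^2}{300}\,\mathbf 1\{f_c(x_i)f(x_i)\le\Delta_i/2\},$$
and put $V_i=0$ otherwise. Let $\nu_i=\Delta_i^2e^{-\Delta_i^2/(32\beta)}$. We claim that

$$\|e^{V_i/2}M_ie^{V_i/2}\|_{L^2(G)}\le e^{\nu_i/2}. \tag{10}$$

This is clear if $V_i=0$. Let $i$ be regular, and assume by symmetry that $f_c(x)=1$. Write $m=\Delta_i$ and $t=m/8$. Then $\theta\ge m$ and $0<\delta\le\beta\le\min\{m^2,m/8\}$.

Take $r(f)=1+h(v)$, where $h(v)=\exp(t(m/2-v)/\delta)$. Then
$$\frac{M_ir}{r}=1+\frac h{1+h}\Lambda,\qquad\Lambda=(1-e^{-t})(e^t\pi_--\pi_+).$$
Since $a(-v+\delta/2)\le a(-v-\delta/2)=e^{v+\delta/2}a(v+\delta/2)$, we have
$$e^t\pi_-/\pi_+\le e^{t+v-\theta+\delta/2}\le e^z,\qquad z:=v-13m/16.$$
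There are three ranges of $v$.

- If $v\le m/2$, then $h\ge1$ and $\pi_+\ge\frac12e^{-9/16}\ge\frac14$. Hence
$$\Lambda\le-\tfrac14(1-e^{-m/8})(1-e^{-5m/16})\le-\tfrac14\cdot\tfrac m9\cdot\tfrac m4.$$
Thus $M_ir/r\le1-m^2/288\le e^{-V_i}$.
- If $m/2<v\le13m/16$, then $V_i=0$ and $\Lambda\le0$.
- If $z>0$, then $V_i=0$ and $\Lambda\le(e^t-1)(1-e^{-z})\le(e^t-1)z$. Also $h=e^{-tz/\delta}e^{-5m^2/(128\delta)}$ and $ze^{-tz/\delta}\le\delta/(et)$. Therefore
$$\frac{M_ir}r\le1+\frac{e^t-1}{et}\,\delta\,e^{-5m^2/(128\delta)}\le1+\frac{\nu_i}2.$$

Lemma 3 now gives (10).

*Step 4: conclusion.* Put $\Xi=\frac12\sum_iV_i(S_{i-1})$. By $V_i\ge0$, the Markov property and (10),
$$\mathbb E_Qe^\Xi\le\mathbb E_Q\,e^{\sum_i(V_i(S_{i-1})+V_i(S_i))/2}=\Big\langle1,\prod_{i=1}^n\big(e^{V_i/2}M_ie^{V_i/2}\big)1\Big\rangle_{L^2(G)}\le e^{\sum_i\nu_i/2}.$$
Lemma 1 yields
$$\sum_{i\text{ regular}}\Delta_i^2\,P\{f_c(x_i)S_{i-1}(x_i)\le\Delta_i/2\}\le600\,\mathrm{KL}(P\|Q)+300\sum_i\nu_i.$$
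If $f_c(x_i)F_{i-1}(x_i)\le\Delta_i/4$, then either the event in this sum occurs or $f_c(x_i)W_i>\Delta_i/4$. The latter has probability at most $e^{-\Delta_i^2/(32\beta)}$, so it adds at most $\nu_i$ for each regular $i$.

It remains to treat the other indices. If $\Delta_i<\sqrt\beta$, then $\Delta_i^2\le2\nu_i$. If $f_c(x_i)u(x_i)<\Delta_i$, then
$$f_c(x_i)\big(2\sigma(u(x_i))-1\big)\le\tanh(\Delta_i/2)\le\Delta_i/2.$$
Thus $|\eta(x_i)-\sigma(u(x_i))|\ge\Delta_i/4$, and Pinsker's inequality gives $\Delta_i^2\le8k_i$. Adding the contributions and using (9) completes the proof. ∎

**Proof of Proposition 3.** Throughout, $c$ and $C$ denote positive constants depending only on $\phi$ and $B$. Put $\theta_i=f^*(x_i)$ and $H(z)=\min\{z^2,|z|\}$.

*Step 1: the mean update.* Since $\sigma'$ is even, the conditional mean of $Y_i\mathbf 1\{Z_i\text{ accepted}\}$ given the past is $\psi_i(F_{i-1}(x_i))$, where
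$$\psi_i(v)=a_0\,\frac{\sigma(\theta_i)-\sigma(\bar v)}{\sqrt{\sigma'(\bar v)}}.$$
Let $\varepsilon_i$ be the corresponding martingale difference. It satisfies the hypothesis of Lemma 2.

The functions $\psi_i$ are uniformly bounded and Lipschitz on $\mathbb R$, and uniformly bounded in $C^3(I)$. Differentiation gives
$$\psi_i(\theta_i)=\psi_i''(\theta_i)=0,\qquad\mu_i:=-\psi_i'(\theta_i)=a_0\sqrt{\sigma'(\theta_i)}\in[c,C].$$
Moreover,

$$-\operatorname{sign}(v-\theta_i)\,\psi_i(v)\ge c\min\{|v-\theta_i|,1\}\qquad(v\in\mathbb R). \tag{11}$$

For real $z,\zeta$ define
$$r=\psi_i(\theta_i+\zeta)+\mu_i\zeta,\qquad g=\psi_i(\theta_i+\zeta)-\psi_i(\theta_i+\zeta+z).$$
There is a constant $\zeta_0>0$ such that, for $|\zeta|\le\zeta_0$ and all $z$,

$$|r|\le C|\zeta|^3,\qquad|g|\le C\min\{|z|,1\},\qquad gz\ge cH(z). \tag{12}$$

The first two bounds follow from Taylor's formula and the uniform bounds on $\psi_i$. For the third, choose a constant $\epsilon_0\in(0,1/2]$ such that $\psi_i'\le-\mu_i/2$ within distance $2\epsilon_0$ of $\theta_i$, and take $\zeta_0\le\epsilon_0/2$. This settles the case $|z|\le\epsilon_0$. If $|z|>\epsilon_0$, then $z+\zeta$ has the sign of $z$ and modulus at least $\epsilon_0/2$. By (11), $\operatorname{sign}(z)g\ge c\epsilon_0/2-C\zeta_0$, which is a positive constant when $\zeta_0$ is small.

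*Step 2: the linearized process.* Define $\xi_0=0$ and
$$\xi_i=\xi_{i-1}+\beta\big(\varepsilon_i-\mu_i\xi_{i-1}(x_i)\big)K_{x_i}.$$
Fix $i$ and $x$. Define deterministic functions backwards by $w_i=K_x$ and $w_{j-1}=w_j-\beta\mu_jw_j(x_j)K_{x_j}$. Then
$$\langle\xi_j,w_j\rangle_K=\langle\xi_{j-1},w_{j-1}\rangle_K+\beta\varepsilon_jw_j(x_j),$$
so $\xi_i(x)=\beta\sum_{j\le i}\varepsilon_jw_j(x_j)$.

We may assume $\beta\mu_j\le1$, which gives $\|w_{j-1}\|_K^2\le\|w_j\|_K^2-\beta\mu_jw_j(x_j)^2$. Summing yields $\beta^2\sum_jw_j(x_j)^2\le C\beta$. By Lemma 2, the variables $\zeta_i=\xi_{i-1}(x_i)$ satisfy

$$\mathrm P\{|\zeta_i|\ge t\}\le2e^{-ct^2/\beta},\qquad\mathbb E\zeta_i^6\le C\beta^3. \tag{13}$$

*Step 3: a pathwise comparison.* Put
$$e_i=F_i-\xi_i-u,\qquad z_i=F_{i-1}(x_i)-\theta_i-\zeta_i,\qquad d_i=u(x_i)-\theta_i.$$
Let $r_i,g_i$ be the values of $r,g$ at $(z_i,\zeta_i)$. Then $e_{i-1}(x_i)=z_i-d_i$ and $e_i=e_{i-1}+\beta(r_i-g_i)K_{x_i}$. Hence
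$$\frac{\|e_i\|_K^2-\|e_{i-1}\|_K^2}{2\beta}\le-g_iz_i+|r_iz_i|+(|g_i|+|r_i|)|d_i|+\beta(r_i^2+g_i^2).$$

Fix a small constant $\epsilon>0$, and decrease $\zeta_0$ so that $|\zeta_i|\le\zeta_0$ implies $|r_i|\le\epsilon$. Work on the event $\Omega=\{\max_i|\zeta_i|\le\zeta_0\}$. Separating arguments of modulus at most $1$ from larger ones gives
$$|r_iz_i|\le\epsilon H(z_i)+r_i^2/\epsilon,\qquad(|g_i|+|r_i|)|d_i|\le\epsilon(g_i^2+r_i^2)+(C/\epsilon)H(d_i).$$
By (12), $g_i^2\le CH(z_i)$. For small $\epsilon$ and $\beta$, the positive multiples of $H(z_i)$ are therefore absorbed by $-g_iz_i$. Also $H(d_i)\le CA_u(x_i)$, by (2) and the bound $|\sigma(v)-\sigma(\theta_i)|\ge c\min\{|v-\theta_i|,1\}$. Summing over $i$, with $e_0=-u$, we obtain on $\Omega$

$$\sum_iH(z_i)\le C\Big(\frac{\|u\|_K^2}\beta+\sum_iA_u(x_i)+\sum_i\zeta_i^6\Big). \tag{14}$$

*Step 4: conclusion.* Since $\sigma$ is Lipschitz on $I$, there is a constant $c_1>0$ with $f_c(x_i)\theta_i\ge4c_1\Delta_i$. If $f_c(x_i)F_{i-1}(x_i)\le2c_1\Delta_i$, then $|z_i+\zeta_i|\ge2c_1\Delta_i$. So either $|\zeta_i|\ge c_1\Delta_i$ or $\Delta_i^2\le CH(z_i)$.

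The first alternative is controlled by (13). On $\Omega$, the second is controlled by (14) and the moment bound in (13). The complement of $\Omega$ contributes at most $n\mathrm P(\Omega^c)\le2n^2e^{-c\zeta_0^2/\beta}$. This is at most $Cn\beta^3$ when $\beta\ln n$ is below a small constant. ∎

## Appendix C

**Proof of Theorem 1.** Suppose first that the candidates are i.i.d., or form a stationary chain of type (M2). Apply Proposition 2 or 3 conditionally on the inputs, take expectations, and minimize over $u$. Since $1/(n\beta)=2\lambda$,

$$\frac1n\sum_{i=1}^n\mathbb E\big[\Delta(X_i)^2\mathbf 1\{f_c(X_i)F_{i-1}(X_i)\le c\Delta(X_i)\}\big]\le C\Big\{D(\lambda)+\mathbb E\big[\Delta^2e^{-c\lambda n\Delta^2}\big]+\frac\chi{(\lambda n)^3}\Big\}. \tag{15}$$

Also $\mathbb E\mathcal E(f_T)=n^{-1}\sum_{j=0}^{n-1}\mathbb E\mathcal E(F_j)$, because $f_T=F_J$.

For i.i.d. candidates, $X_i$ is independent of $F_{i-1}$. The left side of (15) is then at least $\mathbb E\mathcal E(f_T)$.

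Under (M1), the conditional law of each candidate given the earlier ones is within $n^{-2}$ of $\rho$ in total variation. The joint law is thus within $1/n$ of $\rho^n$. The claim follows because $0\le\mathcal E\le1$.

Under (M2), replacing the candidates by a stationary chain costs at most $n^{-2}$. We may assume $b\le n$, since otherwise $\mathcal M>1$. For $b\le i\le n$, the law of $X_i$ given $F_{i-b}$ is within $n^{-2}$ of the marginal of $\rho$. Hence
$$\mathbb E\mathcal E(F_{i-b})\le n^{-2}+\mathbb E\big[\Delta(X_i)^2\mathbf 1\{f_c(X_i)F_{i-b}(X_i)\le0\}\big].$$
Since $\|F_{i-1}-F_{i-b}\|_\infty\le b\beta$, the last event implies the event in (15) unless $\Delta(X_i)<b\beta/c$. Each of the remaining $b-1$ functions $F_j$ has $\mathcal E(F_j)\le1$. Finally, $(b-1)/n+2n^{-2}\le b/n$. ∎

**Proof of Theorem 2.** We have $\Delta^2e^{-c\lambda n\Delta^2}\le1/(c\lambda n)$ and $\mathcal M\le b/n+(Cb/(\lambda n))^2$. Since $b=O(\ln n)$, every term in Theorem 1 tends to zero. Now use (5) and Jensen's inequality. ∎

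**Proof of Theorem 3.** (i) Condition (4) also holds with exponent $\bar q$, after a change of constant. Put $h=(\lambda n)^{-1/2}$. The choice of $\lambda$ makes $h$ a negative power of $n$, with $h^{2+\bar q}=\lambda^s$. Splitting according to $jh<\Delta\le(j+1)h$ gives
$$\mathbb E\big[\Delta^2e^{-c\Delta^2/h^2}\big]\le Ch^{2+\bar q}\sum_{j\ge0}(j+1)^{2+\bar q}e^{-cj^2}\le C'\lambda^s.$$
In case (G), $(\lambda n)^{-3}=h^6\le\lambda^s$ because $\bar q\le4$. Moreover,
$$\mathcal M\le b/n+C(bh^2)^{2+\bar q}=o(\lambda^s).$$
Thus $\mathbb E\mathcal E(f_T)\le C\lambda^s$ for large $n$, with $C$ independent of the chain. Apply (5) with $t=\lambda^{s/(2+q)}$ if $q<\infty$, and with $t=\Delta_0$ if $q=\infty$.

(ii) For large $C_1$ we have $e^{-c\lambda n\Delta_0^2}\le1/n$ and $Cb/(\lambda n)<\Delta_0$. Theorem 1 then gives $\mathbb E\mathcal E(f_T)\le C(\lambda^s+\ln n/n)$. Apply (5) with $t=\Delta_0$. ∎

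**Proof of Theorem 4.** We use a hypercube and a sparse family, as in Audibert and Tsybakov (2007) and Massart and Nédélec (2006). By (2), if $f^*(x)$ and $u(x)$ lie in $[-1,1]$, then $A_u(x)$ is comparable to $(u(x)-f^*(x))^2$. So is the relative entropy between the two corresponding label laws. Also $\Delta$ is comparable to $|f^*|$.

Let $\mathcal X=\{0,\dots,k\}$ and $K(x,x')=(1+\mathbf 1\{x=x'\})/2$. Take $f^*=\theta_0+d$, where $\theta_0$ is a constant. Then $\|f^*\|_K^2\le2\theta_0^2+2\sum_xd(x)^2$. Testing $D(\lambda)$ with $u=\theta_0$ and with $u=f^*$ gives
$$D(\lambda)\le2\lambda\theta_0^2+C\min\Big\{\mathbb Ed(X)^2,\ \lambda\sum_xd(x)^2\Big\}.$$
Since also $D(\lambda)\le\phi(0)$, condition (3) holds whenever

$$\big(\mathbb Ed(X)^2\big)^{1-s}\Big(\sum_xd(x)^2\Big)^s\le C. \tag{16}$$

*Finite $q$.* Put $\theta_0=0$, $t=n^{-s/(2s+2+q)}$ and $k=\lceil C_2nt^{q+2}\rceil$, where $C_2$ is a large constant. Note that $nt^{q+2}\ge1$. Spread mass $t^q$ uniformly over $\{1,\dots,k\}$, and put the rest at $0$. Let $d(0)=0$, and let $d(j)=\pm t$ with independent uniform signs. Then (4) holds, and the left side of (16) is at most $Cn^st^{q+2+2s}=C$.

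Changing one sign changes the law of the sample by relative entropy at most $Cnt^{q+2}/k\le1/2$, hence by total variation at most $1/2$. Every algorithm therefore guesses each sign wrongly with probability at least $1/4$. Its average excess misclassification rate is at least $ct^{q+1}$, as claimed.

*The convex risk.* Use the same construction with $q=0$ and $\theta_0=1/2$. For large $n$ we have $1/4\le f^*\le1$, so (4) holds with every exponent. Whenever $\operatorname{sign}(\hat f(j)-1/2)\ne\operatorname{sign}d(j)$, formula (2) gives $A_{\hat f}(j)\ge ct^2$. The average excess convex risk is thus at least $ct^2/4$, and $t^2=n^{-s/(1+s)}$.

*The case $q=\infty$.* Put $\theta_0=1$ and
$$m=\lceil(n/\ln n)^s\rceil,\qquad l=\lceil C_2n/(m\ln m)\rceil,\qquad k=lm.$$
Let $X$ be uniform on $\{1,\dots,k\}$, divided into $l$ groups of size $m$. Independently in each group choose one point uniformly and set $d=-2$ there. Set $d=0$ elsewhere. Then $\Delta\equiv2\sigma(1)-1>0$. For large $n$ we have $\ln m\ge(s/2)\ln n$, so $l\le Cm^{1/s-1}$ and (16) holds.

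Fix a group and the choices in all other groups. Compare with the law in which no point of this group is chosen. The relative entropy of the sample is at most $Cn/k\le(\ln m)/4$. By Lemma 4, once $m\ge16$, the classifier differs from $f_c$ somewhere in this group with probability at least $1/2$. Summing over the groups, the average excess misclassification rate is at least $cl/k=c/m$. ∎
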